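\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ex}{\eta_{\bx}}
\newcommand{\ey}{\eta_{\by}}
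\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inprod}[2]{\left\langle #1,\,#2\right\rangle}
\newcommand{\seq}[1]{{\left|\kern-0.25ex\left|\kern-0.25ex\left|#1\right|\kern-0.25ex\right|\kern-0.25ex\right|}}
\newcommand{\setting}[1]{\medskip\noindent\textbf{$\blacksquare$~#1}}

\title{\bf Stochastic Compositional Minimax Optimization\\ with a Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deng, Qiao and Mahdavi showed that CODA, a descent ascent method with a corrected estimate of the inner function, finds an $\epsilon$-stationary point of a nonconvex-strongly-concave compositional minimax problem with $O(\kappa^4\epsilon^{-4})$ stochastic gradients. Their proof balances three coupled recursions in a four-term potential function. We give a short proof, for the same algorithm, assumptions and parameters, that constructs no potential. It rests on the observation that the error of the inner estimate can be bounded without knowing how the iterates move. What remains is a deterministic statement about descent ascent with arbitrary errors, and this follows from two scalar inequalities. The same statement yields both guarantees for composition on the dual variable. With one further argument we also recover the $O(\epsilon^{-8})$ rate in the nonconvex-concave setting.
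\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{eq:obj}
\min_{\bx\in\cX}\max_{\by\in\cY}F(\bx,\by),
\end{equation}
where $F$ is built from an outer function $f=\E_{\zeta\sim\cS_f}[f(\cdot\,;\zeta)]$ and an inner function $g=\E_{\xi\sim\cS_g}[g(\cdot\,;\xi)]$ in one of two ways:
\begin{itemize}
\item primal composition, $F(\bx,\by)=h(\bx)+f(g(\bx),\by)-r(\by)$;
\item dual composition, $F(\bx,\by)=h(\bx)+f(\bx,g(\by))-r(\by)$.
\end{itemize}
Compositional AUC maximization and task-robust meta-learning have the first form, and mixture weight estimation has the second; see~\cite{dqm}. Substituting a sample of $g$ into $\nabla f$ gives a biased gradient. The CODA method of Deng, Qiao and Mahdavi~\cite{dqm} therefore keeps a running estimate $\bz^t$ of the inner function.

Our target is their principal guarantee, \cite[Theorem~1]{dqm}: under primal composition and strong concavity, CODA has gradient complexity $O(\kappa^4\epsilon^{-4})$. Their analysis bounds the error of $\bz^t$ in terms of the last primal step. That step depends on the dual error, and both depend on the error of $\bz^t$. They resolve this circle with a potential function whose three weights must satisfy a system of four inequalities.

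The circle can be avoided. The correction added to $\bz^t$ is a difference of two mini-batch means, so its noise is at most twice the noise of one mean, \emph{wherever the two means are evaluated}. At the batch sizes that the theorem already prescribes, this crude bound is enough. CODA is then gradient descent ascent with errors whose mean square is known in advance, and the rest of the proof involves neither composition nor probability.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Setting & Rate & Proof in~\cite{dqm} & Proof here\\
\midrule
Nonconvex-strongly-concave & $\kappa^4\epsilon^{-4}$ & four-term potential & two scalar inequalities\\
Nonconvex-concave & $\epsilon^{-8}$ & three-term potential, time blocks & two telescoping sums\\
Strongly-convex-nonconcave & $\kappa^5\epsilon^{-4}$ & seven lemmas, nested potentials & exchange the players\\
Convex-nonconcave & $\epsilon^{-8}$ & four further lemmas & substitution\\
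\bottomrule
\end{tabular}
\caption{The four guarantees for single-loop CODA. They are Theorems 1--4 both here and in~\cite{dqm}.}
\label{tab:results}
\end{table}

\paragraph{Contributions} Table~\ref{tab:results} compares the arguments.
\begin{itemize}
\item We prove \cite[Theorem~1]{dqm}, with explicit constants and for every correction weight $\beta\in(0,1]$ (Section~\ref{sec:primal}). The whole proof is Appendix~\ref{app:ncsc}. It uses only Danskin's theorem and textbook properties of projections and smooth functions.
\item We recover the nonconvex-concave rate without dividing the iterations into blocks (Section~\ref{sec:primal}).
\item We deduce both dual composition results from the lemmas of the main proof (Section~\ref{sec:dual}).
\end{itemize}
We do not treat the double-loop algorithms CODA-PD and CODA+ of~\cite[Theorems~5--7]{dqm}.

\section{Related Works}

\paragraph{Compositional Optimization}
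Wang et al.~\cite{wang} track the inner function with an auxiliary variable, and the corrected tracker used by CODA is due to Chen et al.~\cite{chen}. For minimax problems, Gao et al.~\cite{gao} obtained the rate $O(\kappa^4\epsilon^{-4})$ with a different method, and Liu et al.~\cite{liu} improved it by variance reduction. Zhang et al.~\cite{zwz} recently showed that unit batches suffice for the corrected tracker in the nonconvex-concave setting. The tracking bounds in~\cite{chen,dqm,zwz} all contain the displacement of the iterates. That refinement is what makes small batches possible, and we give it up. Controlling compositional bias by a large inner batch is familiar for plug-in estimators~\cite{hu}. Our observation is that the corrected tracker can be treated in the same way.

\paragraph{Nonconvex Minimax Optimization}
Lin et al.~\cite{ljj,ljj2} analyze two-timescale descent ascent as inexact descent on the primal function, with the dual iterate following a slowly moving maximizer. We use this viewpoint, and Lemma~\ref{lem:response} is standard from their work. Bo\c{t} and B\"ohm~\cite{bot} treat alternating proximal steps, and \cite{yang,li} use potentials built from the dual gap. The shortest earlier argument we know is that of Tapia-Riera et al.~\cite{tapia}, for exact gradients and no composition. They derive a recursion for the squared dual error, substitute the primal update, and unroll it with a ratio that depends on both stepsizes. We keep the original contraction ratio and compare the $\ell^2$ norms of whole sequences, so that gradient errors enter by the triangle inequality. This is the small-gain principle of control theory~\cite{zames}, used in optimization for example in~\cite{nedic}.

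In the merely concave setting we use the Moreau envelope argument of Davis and Drusvyatskiy~\cite{dd}, as adapted in~\cite{ljj}. We apply it a second time, to the dual gap, in place of the blocks of~\cite{ljj,bot,dqm}. Proximal terms on both sides also occur in the algorithm and potential of Zheng et al.~\cite{zheng}. The regularization used for convex-nonconcave problems comes from Xu et al.~\cite{xu}.

\section{Composition on Primal Variable}\label{sec:primal}

Let $F(\bx,\by)=h(\bx)+f(g(\bx),\by)-r(\by)$ and $\cX=\R^d$. Algorithm~\ref{alg:primal} is the method of~\cite{dqm}, with $g(\bx;\cM)$ denoting the mean of $g(\bx;\xi)$ over $\xi\in\cM$. As usual, all functions are continuously differentiable, sampled values and gradients are unbiased, and all samples are independent. Gradient complexity is the number of pairs $(\zeta,\xi)$ drawn.

Throughout, $\epsilon\in(0,1]$. The symbol $\lesssim$ hides an absolute constant. Unless stated otherwise, $O(\cdot)$ and $\Theta(\cdot)$ hide constants that depend only on $L,L_f,G_f,G_g$, defined below.

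\begin{algorithm}[t]
\DontPrintSemicolon
\caption{\textsf{CODA-Primal}~\cite{dqm}}\label{alg:primal}
\textbf{Input:} $\bx^{-1}=\bx^0$, $\by^0\in\cY$, $\bz^0$ with $\E\norm{\bz^0-g(\bx^0)}^2\le\delta$, stepsizes $\ex,\ey>0$, weight $\beta\in(0,1]$.\;
\For{$t=0,\dots,T$}{
Draw a batch $\cM^t$ of size $M$ from $\cS_g$ and a batch $\cB^t$ of size $B$ from $\cS_f\times\cS_g$.\;
$\bz^{t+1}=(1-\beta)\big(\bz^t+g(\bx^t;\cM^t)-g(\bx^{t-1};\cM^t)\big)+\beta g(\bx^t;\cM^t)$.\;
$\bg_\bx^t=\frac1B\sum_{(\zeta,\xi)\in\cB^t}\nabla g(\bx^t;\xi)^\top\nabla_1f(\bz^{t+1},\by^t;\zeta)+\nabla h(\bx^t)$.\;
$\bg_\by^t=\frac1B\sum_{(\zeta,\xi)\in\cB^t}\nabla_2f(\bz^{t+1},\by^t;\zeta)-\nabla r(\by^t)$.\;
$\bx^{t+1}=\bx^t-\ex\bg_\bx^t$,\quad $\by^{t+1}=\cP_\cY(\by^t+\ey\bg_\by^t)$.\;
}
\textbf{Output:} $(\bx^t,\by^t)$ for a uniformly random $t\in\{1,\dots,T\}$.
\end{algorithm}

\setting{Nonconvex-Strongly-Concave Setting.}
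The hypotheses are Assumptions 1--3 of~\cite{dqm}, without the smoothness constant of $g$, which we do not need.

\begin{assumption}\label{ass:sc}
Each function $F(\bx,\cdot)$ is $\mu$-strongly concave. We write $\kappa=L/\mu$.
\end{assumption}
\begin{assumption}\label{ass:Y}
The set $\cY$ is closed and convex, with diameter at most $D_\cY$.
\end{assumption}
\begin{assumption}\label{ass:oracle}
The gradients of $F$ and $f$ are Lipschitz with constants $L$ and $L_f$. At every point, the second moments of $\nabla g(\cdot\,;\xi)$ and $\nabla f(\cdot\,;\zeta)$ are at most $G_g^2$ and $G_f^2$, and each of $g(\cdot\,;\xi)$, $\nabla g(\cdot\,;\xi)$, $\nabla f(\cdot\,;\zeta)$ has mean square deviation at most $\sigma^2$ from its mean.
\end{assumption}

\begin{definition}
The primal function is $\Phi(\bx)=\max_{\by\in\cY}F(\bx,\by)$. Its initial gap $\Delta_\Phi=\Phi(\bx^0)-\inf_\cX\Phi$ is assumed finite.
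\end{definition}

The effect of sampling is summarized by
\begin{equation}\label{eq:SE}
S:=\frac1\beta\Big(\frac\delta T+\frac{8\sigma^2}{M}\Big),\qquad
\cE:=\frac{2(\kappa^2+G_f^2+G_g^2)\sigma^2}{B}+(\kappa^2+G_g^2)L_f^2S .
\end{equation}

\begin{theorem}[Main theorem]\label{thm:ncsc}
Let Assumptions~\ref{ass:sc}--\ref{ass:oracle} hold, and put $H=\min\{LD_\cY,2G_fG_g\}$. Whenever $\ey\le1/L$ and $\ex\le\ey/(4\kappa^2)$, Algorithm~\ref{alg:primal} satisfies
\begin{equation}\label{eq:main}
\frac1T\sum_{t=1}^T\E\norm{\nabla\Phi(\bx^t)}^2\le52\Big(\frac{\Delta_\Phi}{\ex T}+\frac{\kappa HD_\cY}{\ey T}+\cE\Big).
\end{equation}
In particular, take $\delta=1/\kappa$, $\beta=1/2$, $\ex=\Theta(1/(\kappa^2L))$, $\ey=\Theta(1/L)$ and $M=B=\Theta(\max\{\kappa^2L\sigma^2/\epsilon^2,1\})$. Then the left side is at most $\epsilon^2$ with gradient complexity
\begin{equation}\label{eq:complexity}
O\Big(\frac{\kappa^2(\Delta_\Phi+L^2D_\cY+\delta)}{\epsilon^2}\max\Big\{\frac{\kappa^2L\sigma^2}{\epsilon^2},1\Big\}\Big).
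\end{equation}
\end{theorem}

Appendix~\ref{app:ncsc} contains the proof. The second assertion is \cite[Theorem~1]{dqm}, with two of its conventions made visible.

First, the hidden constants depend on the smoothness and gradient bounds, as they do in the proof in~\cite{dqm}. Even gradient descent needs order $L\Delta_\Phi/\epsilon^2$ steps. Inequality~\eqref{eq:main} shows the full dependence.

Second, we display the initialization term $\delta=1/\kappa$, which that proof carries to its last step and then absorbs into $\Delta_\Phi+L^2D_\cY$. It matters only when this sum is below $1/\kappa$, and there it cannot in general be dropped. For example, take $g(x)=x$, $f(z,y)=-\cos z$, $h=0$, $r(y)=y^2/2$, $\cY=\{0\}$, $\sigma=0$, $x^0=0$ and $z^0=1$. Then $\Delta_\Phi=D_\cY=0$, but $\nabla\Phi(x^1)\ne0$, so $T=\Omega(\epsilon^{-2})$ is necessary.

\setting{Nonconvex-Concave Setting.}
Without strong concavity $\Phi$ may be nonsmooth, and stationarity is measured through its Moreau envelope.

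\begin{assumption}\label{ass:c}
Each function $F(\bx,\cdot)$ is concave, and $h$ is $G_h$-Lipschitz. We write $G_0=G_h+G_fG_g$.
\end{assumption}
\begin{definition}
Let $\Phi_{1/2L}(\bx)=\min_{\bx'}\{\Phi(\bx')+L\norm{\bx'-\bx}^2\}$ and $\Delta_{\hat\Phi}=\Phi_{1/2L}(\bx^0)-\inf\Phi_{1/2L}$.
\end{definition}

\begin{theorem}\label{thm:ncc}
Let Assumptions~\ref{ass:Y}--\ref{ass:c} hold and let $\ey\le1/(2L)$. Then Algorithm~\ref{alg:primal} satisfies
\begin{align*}
\frac1T\sum_{t=1}^T\E\norm{\nabla\Phi_{1/2L}(\bx^t)}^2\lesssim{}&\frac1T\Big(\frac{\Delta_{\hat\Phi}}{\ex}+G_0^2+\frac{LD_\cY^2}{\ey}\Big)+LG_0^2\ex+LG_0D_\cY\sqrt{\frac{\ex}{\ey}}\\
&+\frac{L\ey\sigma^2}{B}+LL_fD_\cY\sqrt S+(1+G_g^2)L_f^2S .
\end{align*}
In particular, fix a problem with $\sigma,D_\cY,\Delta_{\hat\Phi}>0$, and take $B=1$, $\beta=1/2$, $\delta=O(1)$,
\[
M=\Theta\Big(\frac{L^2L_f^2D_\cY^2\sigma^2}{\epsilon^4}\Big),\qquad
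\ey=\Theta\Big(\frac{\epsilon^2}{L\sigma^2}\Big),\qquad
\ex=\Theta\Big(\frac{\epsilon^6}{L^3G_0^2D_\cY^2\sigma^2}\Big).
\]
For all small $\epsilon$, the left side is at most $\epsilon^2$ with gradient complexity $O(L^3\sigma^2D_\cY^2G_0^2\Delta_{\hat\Phi}\,\epsilon^{-8})$.
\end{theorem}

Appendix~\ref{app:ncc} contains the proof. Every parameter has the same order in $\epsilon$ as in \cite[Theorem~2]{dqm}. The complexity printed there has $G_0$ where ours has $G_0^2$, the power found in the non-compositional bound of~\cite{ljj}.

\section{Composition on Dual Variable}\label{sec:dual}

Now let $F(\bx,\by)=h(\bx)+f(\bx,g(\by))-r(\by)$. The algorithm CODA-Dual of~\cite{dqm}, with regularization weight $\alpha\ge0$, is Algorithm~\ref{alg:primal} applied to
\[
\min_{\by\in\cY}\max_{\bx\in\cX}\ -F(\bx,\by)-\tfrac\alpha2\norm{\bx}^2,
\]
with both updates projected. Thus $\bz^{t+1}$ tracks $g(\by^t)$, and $\by$ is the slow variable.

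\setting{Strongly-Convex-Nonconcave Setting.}
Here stationarity is measured at the pair of iterates.

\begin{assumption}\label{ass:XY}
The sets $\cX,\cY$ are compact and convex, and $\cX$ has diameter $D_\cX$. We write $\Delta_F=\max_{\cX\times\cY}F-\min_{\cX\times\cY}F$.
\end{assumption}
\begin{definition}[\cite{xu,dqm}]
The stationary gap $\nabla G(\bx,\by)$ is the vector with blocks
\[
\ex^{-1}\big(\bx-\cP_\cX(\bx-\ex\nabla_\bx F(\bx,\by))\big)\quad\text{and}\quad\ey^{-1}\big(\by-\cP_\cY(\by+\ey\nabla_\by F(\bx,\by))\big).
\]
\end{definition}

\begin{theorem}\label{thm:scnc}
Let Assumptions~\ref{ass:oracle} and~\ref{ass:XY} hold, let each $F(\cdot,\by)$ be $\mu$-strongly convex, and put $\kappa=L/\mu$. Whenever $\ex\le1/(2L)$ and $\ey\le\ex/(4\kappa^2)$, CODA-Dual with $\alpha=0$ satisfies
\[
\frac1T\sum_{t=1}^T\E\norm{\nabla G(\bx^t,\by^t)}^2\lesssim\Big(1+\frac1{\kappa L\ex}\Big)\Big(\frac{\Delta_F}{\ey T}+\cE\Big).
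\]
In particular, take $\beta=0.1$, $M\ge B=\Theta(\max\{\kappa^2\sigma^2/\epsilon^2,1\})$, $\ex=\Theta(\min\{1/L^2,\mu/L_f^2\})$ and $\ey=\Theta(\ex/\kappa^2)$. Then the left side is at most $\epsilon^2$ with gradient complexity $O(B\kappa^3(\Delta_F+\delta)/\epsilon^2)$.
\end{theorem}

Appendix~\ref{app:scnc} contains the proof. This is the $O(\kappa^5\epsilon^{-4})$ rate of \cite[Theorem~3]{dqm}, at the same stepsizes. We use the range $\Delta_F$ in place of their upper bound $F_{\max}$, since adding a constant to $F$ does not affect the algorithm. The larger step $\ex=1/(2L)$ is also allowed. It gives $O(\kappa^4\epsilon^{-4})$ for the gap defined by the larger stepsizes.

\setting{Convex-Nonconcave Setting.}
A positive $\alpha$ reduces this case to the previous one.

\begin{theorem}\label{thm:cnc}
Let Assumptions~\ref{ass:oracle} and~\ref{ass:XY} hold, let each $F(\cdot,\by)$ be convex, place the origin in $\cX$, and let $\epsilon\le2LD_\cX$. Run CODA-Dual with $\alpha=\epsilon/(2D_\cX)$, $\beta=0.1$, $\ex=\Theta(1/L^2)$ with $\ex\le1/(4L)$, $\ey=\ex\alpha^2/(16L^2)$ and $M\ge B=\Theta(\max\{D_\cX^2\sigma^2/\epsilon^4,1\})$. Then $\frac1T\sum_{t=1}^T\E\norm{\nabla G(\bx^t,\by^t)}^2\le\epsilon^2$ with gradient complexity
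\[
O\big(BD_\cX^2(\Delta_F+\epsilon D_\cX+\delta)/\epsilon^4\big).
\]
\end{theorem}

This is the $O(\epsilon^{-8})$ rate of \cite[Theorem~4]{dqm}; see Appendix~\ref{app:cnc}.

\section{Conclusion}

At the batch sizes prescribed for CODA, the inner estimate can be analyzed separately from the optimization. The main theorem then reduces to a deterministic inequality, which also covers composition on the dual variable. The argument does not exploit the benefit of the correction step or the cancellation of unbiased dual noise. It therefore does not reach the unit batches of~\cite{zwz} or the $\kappa^3$ dependence known for non-compositional descent ascent~\cite{ljj}.

\appendix
\bigskip
\paragraph{Organization} Appendix~\ref{app:ncsc} is the complete proof of the main theorem. Appendices~\ref{app:ncc} and~\ref{app:dual} reuse its lemmas for the other three settings. For a sequence of scalars or vectors we write
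\[
\seq{u}=\Big(\sum_{t=0}^T\norm{u_t}^2\Big)^{1/2}.
\]

\section{Proof of Primal Composition Setting}

\subsection{Proof of Nonconvex-strongly-concave Setting}\label{app:ncsc}

Let $\be_\bx^t=\bg_\bx^t-\nabla_\bx F(\bx^t,\by^t)$ and $\be_\by^t=\bg_\by^t-\nabla_\by F(\bx^t,\by^t)$ be the gradient errors, and let $\bv^t=\bz^t-g(\bx^{t-1})$. Write $\E_t$ for expectation over $\cB^t$, given all earlier samples and $\cM^t$.

\begin{lemma}[Errors along any trajectory]\label{lem:errors}
Let Assumption~\ref{ass:oracle} hold, and let $(\bx^t,\by^t)$ depend in any way on the samples drawn before iteration $t$. Then $\sum_{t=0}^T\E\norm{\bv^{t+1}}^2\le TS$, and
\begin{align*}
\norm{\E_t\be_\bx^t}&\le G_gL_f\norm{\bv^{t+1}},&\E_t\norm{\be_\bx^t-\E_t\be_\bx^t}^2&\le(G_f^2+G_g^2)\sigma^2/B,\\
\norm{\E_t\be_\by^t}&\le L_f\norm{\bv^{t+1}},&\E_t\norm{\be_\by^t-\E_t\be_\by^t}^2&\le\sigma^2/B.
\end{align*}
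Consequently $\E\seq{\be_\bx}^2+\kappa^2\,\E\seq{\be_\by}^2\le T\cE$.
\end{lemma}

\begin{proof}
With $\bn^t(\bx)=g(\bx;\cM^t)-g(\bx)$, the update of $\bz$ reads
\[
\bv^{t+1}=(1-\beta)\bv^t+\bn^t(\bx^t)-(1-\beta)\bn^t(\bx^{t-1}).
\]
Given the past, each of the last two terms has mean zero and second moment at most $\sigma^2/M$. Hence $\E\norm{\bv^{t+1}}^2\le(1-\beta)\E\norm{\bv^t}^2+4\sigma^2/M$. Summing gives $\beta\sum_{t=0}^T\E\norm{\bv^{t+1}}^2\le\delta+4(T+1)\sigma^2/M\le\beta TS$.

The bias bounds hold because $\nabla f$ is $L_f$-Lipschitz and $\norm{\nabla g}\le G_g$. The variance bound for $\be_\by^t$ is immediate. For $\be_\bx^t$, one sample is a product $J^\top\bq$ of independent factors with means $\bar J,\bar\bq$. Its deviation from the mean is $(J-\bar J)^\top\bq+\bar J^\top(\bq-\bar\bq)$. These two terms are uncorrelated, with second moments at most $\sigma^2G_f^2$ and $G_g^2\sigma^2$. Adding squared biases and variances gives the last claim.
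\end{proof}

The next two lemmas are deterministic. In both, $F$ is any $L$-smooth function satisfying Assumptions~\ref{ass:sc} and~\ref{ass:Y}, $\cX$ is closed and convex, and $\ey\le1/L$. Put
\[
\theta=\ey\mu\in(0,1],\qquad\by^*(\bx)=\arg\max_{\by\in\cY}F(\bx,\by),\qquad\cT_\bx(\by)=\cP_\cY(\by+\ey\nabla_\by F(\bx,\by)).
\]

\begin{lemma}[Standard facts]\label{lem:response}
The map $\cT_\bx$ is a $(1-\theta)$-contraction of $\cY$ that fixes $\by^*(\bx)$. The map $\by^*$ is $\kappa$-Lipschitz, and $\nabla\Phi(\bx)=\nabla_\bx F(\bx,\by^*(\bx))$ is $2\kappa L$-Lipschitz.
\end{lemma}

\begin{proof}
Both $\psi=\frac12\norm{\cdot}^2+\ey F(\bx,\cdot)$ and $\frac{1-\theta}2\norm{\cdot}^2-\psi$ are convex. So $\nabla\psi$, and with it $\cT_\bx=\cP_\cY\circ\nabla\psi$, is $(1-\theta)$-Lipschitz.\footnote{After mollification the Hessian of $\psi$ lies between $0$ and $(1-\theta)I$. If the hypotheses hold only on $\cY$, argue in its relative interior and extend by continuity; $\cP_\cY$ ignores components normal to the affine hull of $\cY$.} The fixed point equation is the optimality condition for $\by^*(\bx)$. It gives
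\[
\norm{\by^*(\bx)-\by^*(\bx')}\le(1-\theta)\norm{\by^*(\bx)-\by^*(\bx')}+\ey L\norm{\bx-\bx'},
\]
and $\ey L/\theta=\kappa$. By Danskin's theorem~\cite{danskin}, the maximum of a $C^1$ function over a compact set is differentiable wherever the maximizer is unique, with the stated gradient. This gradient is $L(1+\kappa)$-Lipschitz.
\end{proof}

\begin{lemma}[Descent ascent with arbitrary errors]\label{lem:gda}
Let $\ex\le\ey/(4\kappa^2)$, and let $H$ bound $\norm{\nabla_\bx F(\bx,\by)-\nabla_\bx F(\bx,\by')}$ for $\bx\in\cX$ and $\by,\by'\in\cY$. Starting in $\cX\times\cY$, let
\[
\bx^{t+1}=\cP_\cX(\bx^t-\ex\bg_\bx^t),\qquad\by^{t+1}=\cP_\cY(\by^t+\ey\bg_\by^t),
\]
where the errors $\be_\bx^t,\be_\by^t$ are arbitrary. Put $a_t=\norm{\bx^{t+1}-\bx^t}/\ex$ and $w_t=\norm{\bg_\bx^t-\nabla\Phi(\bx^t)}$. Then
\[
\seq a+\seq w\le2\sqrt{\Delta_\Phi/\ex}+4R,\qquad R:=\sqrt{HLD_\cY/\theta}+\seq{\be_\bx}+\kappa\seq{\be_\by}.
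\]
\end{lemma}

\begin{proof}
\emph{Ascent bounds $w$ by $a$.} Let $d_t=L\norm{\by^t-\by^*(\bx^t)}$ and $u_t=\kappa\norm{\be_\by^t}+a_t/4$. The point $\by^{t+1}$ is within $\ey\norm{\be_\by^t}$ of $\cT_{\bx^t}(\by^t)$, and the maximizer moves by at most $\kappa\ex a_t$. Since $L\ey=\kappa\theta$ and $\kappa L\ex\le\theta/4$,
\begin{equation}\label{eq:track}
d_{t+1}\le L\norm{\cT_{\bx^t}(\by^t)-\by^*(\bx^t)}+\theta u_t\le(1-\theta)d_t+\theta u_t .
\end{equation}
Unrolling gives
\begin{equation}\label{eq:unroll}
d_t\le(1-\theta)^tLD_\cY+m_t,\qquad m_t:=\sum_{k=1}^t\theta(1-\theta)^{k-1}u_{t-k}.
\end{equation}
The sequence $m$ is a combination of shifts of $u$ with total weight at most one, so $\seq m\le\seq u$. A minimum is at most the geometric mean, so
\[
w_t\le\norm{\be_\bx^t}+\min\{H,d_t\}\le\norm{\be_\bx^t}+\sqrt{(1-\theta)^tHLD_\cY}+m_t .
\]
The triangle inequality now gives
\begin{equation}\label{eq:one}
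\seq w\le R+\tfrac14\seq a .
\end{equation}

\emph{Descent bounds $a$ by $w$.} The projection satisfies $\inprod{\bg_\bx^t}{\bx^{t+1}-\bx^t}\le-\ex a_t^2$. Since $\Phi$ is $2\kappa L$-smooth and $\kappa L\ex\le1/4$,
\[
\Phi(\bx^{t+1})-\Phi(\bx^t)\le\inprod{\nabla\Phi(\bx^t)}{\bx^{t+1}-\bx^t}+\kappa L\ex^2a_t^2\le\ex\big(a_tw_t-\tfrac34a_t^2\big).
\]
Summing and applying Cauchy--Schwarz gives
\begin{equation}\label{eq:two}
\tfrac34\seq a^2\le\Delta_\Phi/\ex+\seq a\,\seq w .
\end{equation}

Substituting \eqref{eq:one} into \eqref{eq:two} gives $\seq a^2\le2\Delta_\Phi/\ex+2R\seq a$, so $\seq a\le\sqrt{2\Delta_\Phi/\ex}+2R$. The claim follows, since $\seq a+\seq w\le\frac54\seq a+R$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:ncsc}}

Apply Lemma~\ref{lem:gda} to each sample path, with $\cX=\R^d$. The stated $H$ is admissible, because $F$ is $L$-smooth and $\norm{\nabla_\bx F-\nabla h}\le G_fG_g$. Here $a_t=\norm{\bg_\bx^t}$, so $\norm{\nabla\Phi(\bx^t)}\le a_t+w_t$. By Cauchy--Schwarz, with $2^2+3\cdot4^2=52$,
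\[
\sum_{t=0}^T\norm{\nabla\Phi(\bx^t)}^2\le52\Big(\frac{\Delta_\Phi}{\ex}+\frac{\kappa HD_\cY}{\ey}+\seq{\be_\bx}^2+\kappa^2\seq{\be_\by}^2\Big).
\]
Taking expectations and using Lemma~\ref{lem:errors} proves~\eqref{eq:main}. For the stated parameters, since $H\le2G_fG_g$ and $\kappa\ge1$, the right side of~\eqref{eq:main} is
\[
O\Big(\frac{\kappa^2(\Delta_\Phi+L^2D_\cY+\delta)}{T}+\frac{\kappa^2L\sigma^2}{B}\Big).
\]
Choose $T$ and $B$ to make each term at most $\epsilon^2/2$. Then $(T+1)B$ satisfies~\eqref{eq:complexity}.\qed

\subsection{Proof of Nonconvex-concave Setting}\label{app:ncc}

We need the usual inequality for one projected step.

\begin{lemma}\label{lem:step}
Let $\phi$ be concave and $L$-smooth on $\cY$, let $\eta\le1/(2L)$, and let $\by^+=\cP_\cY(\by+\eta(\nabla\phi(\by)+\be))$ with $\by\in\cY$. For every $\by'\in\cY$,
\[
\phi(\by')-\phi(\by^+)\le\frac{\norm{\by'-\by}^2-\norm{\by'-\by^+}^2}{2\eta}-\frac{\norm{\by^+-\by}^2}{4\eta}+\inprod{\be}{\by^+-\by'}.
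\]
\end{lemma}

\begin{proof}
By concavity and smoothness, the left side is at most $\inprod{\nabla\phi(\by)}{\by'-\by^+}+\frac1{4\eta}\norm{\by^+-\by}^2$. The projection satisfies
\[
2\eta\inprod{\nabla\phi(\by)+\be}{\by'-\by^+}\le2\inprod{\by^+-\by}{\by'-\by^+}=\norm{\by'-\by}^2-\norm{\by'-\by^+}^2-\norm{\by^+-\by}^2 .\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:ncc}}

The functions $F(\cdot,\by)$, $\Phi$ and $\Phi_{1/2L}$ are $G_0$-Lipschitz, and $\E_t\norm{\bg_\bx^t}^2\le G_0^2$. Let $\Gamma(\bx,\by)=\Phi(\bx)-F(\bx,\by)$ be the dual gap.

\emph{The dual envelope.} For $\lambda>0$, put $U(\bx,\by)=\min_{\by'\in\cY}\{\Gamma(\bx,\by')+\frac\lambda2\norm{\by'-\by}^2\}$. Then $0\le U\le\lambda D_\cY^2/2$, and both $\Gamma$ and $U$ are $2G_0$-Lipschitz in $\bx$. Let $\hat\by$ attain the minimum at $(\bx^t,\by^t)$. Then $\Gamma(\bx^t,\hat\by)\le\lambda D_\cY^2/2$ and
\[
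\tfrac\lambda2\big(\norm{\hat\by-\by^t}^2-\norm{\hat\by-\by^{t+1}}^2\big)\le U(\bx^t,\by^t)-U(\bx^t,\by^{t+1}).
\]
Apply Lemma~\ref{lem:step} with $\by'=\hat\by$, and use $\inprod{\be}{\by^+-\by}\le\eta\norm{\be}^2+\norm{\by^+-\by}^2/(4\eta)$. This gives
\[
\Gamma(\bx^t,\by^{t+1})\le\frac{\lambda D_\cY^2}2+\frac{U(\bx^t,\by^t)-U(\bx^t,\by^{t+1})}{\lambda\ey}+\inprod{\be_\by^t}{\by^t-\hat\by}+\ey\norm{\be_\by^t}^2 .
\]
Replacing $(\bx^t,\by^{t+1})$ by $(\bx^{t+1},\by^{t+1})$ changes each of $\Gamma$ and $U$ by at most $2G_0^2\ex$ in expectation, and then $U$ telescopes. The vector $\by^t-\hat\by$ does not depend on $\cB^t$. Averaging over $0\le t<T$ and using Lemma~\ref{lem:errors},
\begin{equation}\label{eq:gap}
\frac1T\sum_{t=1}^T\E\Gamma(\bx^t,\by^t)\le\frac{\lambda D_\cY^2}2+\frac{2G_0^2\ex}{\lambda\ey}+2G_0^2\ex+\frac{D_\cY^2}{2\ey T}+L_fD_\cY\sqrt S+\ey\Big(\frac{\sigma^2}B+L_f^2S\Big).
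\end{equation}
The infimum over $\lambda$ of the first two terms is $2G_0D_\cY\sqrt{\ex/\ey}$.

\emph{The primal envelope.} The function $\Phi+\frac L2\norm{\cdot}^2$ is convex, being a maximum of convex functions. Hence the minimizer $\hat\bx$ defining $\Phi_{1/2L}(\bx^t)$ is unique, and $\nabla\Phi_{1/2L}(\bx^t)=2L(\bx^t-\hat\bx)$ \cite[Lemma~2.2]{dd}. Using $\hat\bx$ as a candidate at $\bx^{t+1}$ gives
\[
\Phi_{1/2L}(\bx^{t+1})\le\Phi_{1/2L}(\bx^t)+2L\ex\inprod{\bg_\bx^t}{\hat\bx-\bx^t}+L\ex^2\norm{\bg_\bx^t}^2 .
\]
Smoothness and $F(\hat\bx,\by^t)\le\Phi(\hat\bx)\le\Phi(\bx^t)-L\norm{\hat\bx-\bx^t}^2$ give
\[
\inprod{\nabla_\bx F(\bx^t,\by^t)}{\hat\bx-\bx^t}\le\Gamma(\bx^t,\by^t)-\tfrac L2\norm{\hat\bx-\bx^t}^2 .
\]
Also $\inprod{\E_t\be_\bx^t}{\hat\bx-\bx^t}\le\frac1L\norm{\E_t\be_\bx^t}^2+\frac L4\norm{\hat\bx-\bx^t}^2$. Together these yield
\[
\tfrac18\norm{\nabla\Phi_{1/2L}(\bx^t)}^2\le\frac{\Phi_{1/2L}(\bx^t)-\E_t\Phi_{1/2L}(\bx^{t+1})}{\ex}+2L\Gamma(\bx^t,\by^t)+2\norm{\E_t\be_\bx^t}^2+LG_0^2\ex .
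\]
Take expectations and average over $1\le t\le T$. The stated inequality follows from \eqref{eq:gap}, Lemma~\ref{lem:errors} and $\E\Phi_{1/2L}(\bx^1)\le\Phi_{1/2L}(\bx^0)+G_0^2\ex$. With the stated parameters and $T=\Theta(\Delta_{\hat\Phi}/(\ex\epsilon^2))$, each of its terms is a small multiple of $\epsilon^2$ once $\epsilon$ is small.\qed

\section{Proof of Dual Composition Setting}\label{app:dual}

\subsection{Proof of Strongly-convex-nonconcave Setting}\label{app:scnc}

The quantities in Lemma~\ref{lem:gda} already control the stationary gap along the same trajectory.

\begin{lemma}\label{lem:gap}
In the setting of Lemma~\ref{lem:gda}, take $H=LD_\cY$, assume $\ey\le1/(2L)$, and put $N=2\sqrt{\Delta_\Phi/\ex}+4R$. Then
\[
\sum_{t=0}^T\norm{\nabla G(\bx^t,\by^t)}^2\le\Big(4+\frac6{\kappa L\ey}\Big)N^2 .
\]
\end{lemma}

\begin{proof}
The first block of $\nabla G(\bx^t,\by^t)$ has norm at most $a_t+\norm{\be_\bx^t}$, so it contributes at most $4N^2$. Let $\rho_t$ be the norm of the second block, and let $p_t=L\norm{\cT_{\bx^t}(\by^t)-\by^*(\bx^t)}$. Lemma~\ref{lem:step} with $\be=0$ and $\by'=\by^*(\bx^t)$ gives $\frac12(L\ey\rho_t)^2\le d_t^2-p_t^2$. By~\eqref{eq:track},
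\[
d_{t+1}^2-p_t^2\le2d_{t+1}(d_{t+1}-p_t)\le2\theta d_{t+1}u_t .
\]
By~\eqref{eq:unroll}, both $\seq d$ and $\seq u$ are at most $R+\seq a/4\le N$. Moreover $d_0^2\le L^2D_\cY^2\le\theta N^2$. Summing,
\[
\tfrac12L^2\ey^2\seq\rho^2\le d_0^2+2\theta\seq d\,\seq u\le3\theta N^2,
\]
which is $\seq\rho^2\le6N^2/(\kappa L\ey)$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:scnc}}

Apply Lemmas~\ref{lem:errors} and~\ref{lem:gap} to $-F$ with the players exchanged. This leaves $\norm{\nabla G}$ unchanged, and Lemma~\ref{lem:errors} is unaffected by the extra projection. The initial gap of the exchanged problem is at most $\Delta_F$, so
\[
\E N^2\lesssim\frac{\Delta_F}{\ey}+\frac{\kappa^2\mu D_\cX^2}{\ex}+T\cE .
\]
Strong convexity at the midpoint of a diameter of $\cX$ gives $\mu D_\cX^2\le8\Delta_F$. Hence the middle term is at most $2\Delta_F/\ey$, which proves the inequality. For the stated stepsizes, $1/(\kappa L\ex)=O(1)$ and $1/\ey=O(\kappa^3)$. Also $\cE=O(\kappa^2\delta/T+\kappa^2\sigma^2/B)$, so $T=O(\kappa^3(\Delta_F+\delta)/\epsilon^2)$ iterations suffice.\qed

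\subsection{Proof of Convex-nonconcave Setting}\label{app:cnc}

\begin{proof}[Proof of Theorem~\ref{thm:cnc}]
Since $\alpha\le L$, the function $F+\frac\alpha2\norm{\bx}^2$ is $2L$-smooth and $\alpha$-strongly convex in $\bx$. Its range is at most $\Delta_F+\epsilon D_\cX/4$, and its stationary gap differs from that of $F$ by at most $\alpha D_\cX=\epsilon/2$. Apply the inequality of Theorem~\ref{thm:scnc} to it, with $\kappa=2L/\alpha=4LD_\cX/\epsilon$. Its mean squared gap is at most $\epsilon^2/4$ for the stated batches and $T=O(\kappa^2(\Delta_F+\epsilon D_\cX+\delta)/\epsilon^2)$. The mean squared gap of $F$ is then at most $\epsilon^2$.
\end{proof}

\end{document}
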